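# Limit shapes for the coefficients of orthogonal polynomials on the circle. Application to the eigenvalues of unitary random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a weight with a zero of fractional order α, the coefficients of the reversed orthogonal polynomials on the circle follow the beta density $x^{\alpha-1}(1-x)^\alpha$. We ask which shapes can replace it when the measure and the normalisation are arbitrary. In the sense of moments there are exactly four families: complex beta laws, Gaussian laws, and first derivatives of both, in explicit ranges of parameters. For locally uniform convergence on $(0,1)$ there are exactly three: beta densities, their first derivatives, and pure powers. This second list is proved when the shape is not self-reciprocal or the normalisation satisfies a doubling condition. A limit shape in the sense of moments determines the local law of the eigenvalues near 1 in the associated unitary ensemble.

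**Keywords.** Orthogonal polynomials, inverse of a Toeplitz matrix, regular variation, unitary random matrices.

## 1. Introduction

A probability measure $\mu$ with infinite support on the unit circle defines a generalised Dyson ensemble. The eigenvalues of its $N\times N$ unitary matrix $U_N$ have a law proportional to
$$\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^2\prod_{j=1}^N d\mu(e^{i\theta_j}).\tag{1}$$
By Heine's formula, the mean characteristic polynomial is the reversed monic orthogonal polynomial of $\mu$:
$$\mathbb E\det(I-wU_N^*)=\Phi_N^*(w)=\sum_{k=0}^N\beta_{N,k}w^k .$$
Up to normalisation, the $\beta_{N,k}$ also form the first column of the inverse of the Toeplitz matrix of $\mu$.

Rambour and Seghier [RS] consider the weight $|1-w|^{2\alpha}c(w)$, with $c$ smooth and positive and $0<|\alpha|<\frac12$. In the core of the index set they have
$$\beta_{N,[Nx]}\sim C\,N^{\alpha-1}x^{\alpha-1}(1-x)^{\alpha},\qquad 0<x<1 .$$
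They express the derivatives of $\Phi_N^*$ at 1 through the moments of this shape, and deduce the law of the eigenvalues near 1. The polynomials of such weights have also been analysed by the Riemann–Hilbert method [MMS, DIK].

These works start from a prescribed singularity. We ask the converse question. *Suppose only that the coefficients have a limit shape, after division by some constants. What can the shape be?*

Theorem 1 answers this completely for convergence of moments. Besides the beta laws with a complex parameter, one finds some of their first derivatives, but no higher derivative. One also finds Gaussian laws and their first derivatives. Theorem 2 shows that the first moment alone decides whether the limit is a beta law. Theorem 3 treats convergence in the core, where nothing is assumed about the coefficients near the two edges. It needs a doubling condition on the normalisation in one case, that of self-reciprocal shapes. Theorem 4 gives the local law of (1) for each shape of Theorem 1.

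The closest earlier work is that of Eichinger, Lukić and Woracek [ELW, Theorem 1.13]. They study the Christoffel–Darboux kernel $K_N$ at a scale which is a regularly varying function of $K_N(1,1)$, when $K_{N+1}(1,1)/K_N(1,1)\to1$. They classify its nonconstant limits and characterise them by the tangent measure of $\mu$. Their theorem allows scales other than $1/N$ and gives conditions on $\mu$, which we do not attempt. However, the kernel determines the orthonormal polynomial and its reverse only up to a matrix of $SU(1,1)$ depending on $N$, and its local limit does not control individual coefficients. Theorem 1 assumes no regular variation, and three of its four families give limit kernels outside their list.

For the polynomials themselves, Lubinsky [Lu] describes the local limits when $\mu$ is regular and has a positive continuous density on an arc. The idea that a scaling limit forces regular variation is Lamperti's [La], and Theorem 2 is analogous to Spitzer's criterion for the arcsine law [Sp].

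The appendix constructs a measure for every shape in our lists.

## 2. Notation and definitions. Statement of the results

### 2.1 Notation. Definitions

Let $\Phi_n$ and $\varphi_n=\kappa_n\Phi_n$ be the monic and orthonormal polynomials of $\mu$, and let $\Phi_n^*(w)=w^n\overline{\Phi_n(1/\bar w)}$. The following facts are standard [Si, Chapters 1–3].

On the closed disc, $\Phi_n^*\neq0$ and $|\Phi_n|\le|\Phi_n^*|$. Szegő's recursion reads
$$\binom{\Phi_{n+1}^*}{\Phi_{n+1}}=R_n\binom{\Phi_n^*}{w\Phi_n},\qquad R_n=\begin{pmatrix}1&-\gamma_n\\-\bar\gamma_n&1\end{pmatrix},\qquad\det R_n=\frac{\kappa_n^2}{\kappa_{n+1}^2}.\tag{2}$$
Every sequence $(\gamma_n)$ in the open disc comes from exactly one $\mu$. The reproducing kernel of the polynomials of degree $<n$ in $L^2(\mu)$ is
$$K_n(w,w')=\sum_{j<n}\varphi_j(w)\overline{\varphi_j(w')}=\frac{\varphi_n^*(w)\overline{\varphi_n^*(w')}-\varphi_n(w)\overline{\varphi_n(w')}}{1-w\bar w'}.\tag{3}$$

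Let $\psi_n=\kappa_n\Psi_n$ be the polynomials with parameters $-\gamma_n$, and let $\mathcal C(w)=\int\frac{\zeta+w}{\zeta-w}d\mu(\zeta)$ be the Carathéodory function. There is an analytic $\mathsf f_n$ with $|\mathsf f_n|\le1$ in the disc such that
$$\mathcal C=\frac{\psi_n^*+w\mathsf f_n\psi_n}{\varphi_n^*-w\mathsf f_n\varphi_n},\qquad\varphi_n^*\psi_n+\varphi_n\psi_n^*=2w^n.\tag{4}$$
The measure $\mu_n=d\theta/(2\pi|\varphi_n|^2)$ has Carathéodory function $\mathcal C_n=\psi_n^*/\varphi_n^*$.

In the next two definitions, $(A_N)$ is any sequence of nonzero complex numbers.

**Definition 1.** A nonzero formal power series $F$ is a *moment profile* of $\mu$ if
$$A_N^{-1}\sum_k\beta_{N,k}(k/N)^j\longrightarrow F^{(j)}(0)\qquad\text{for every }j\ge0 .$$
Equivalently, $(\Phi_N^*)^{(j)}(1)=A_NN^j(F^{(j)}(0)+o(1))$ for every $j$.

**Definition 2.** A continuous function $H\not\equiv0$ on $(0,1)$ is a *core profile* of $\mu$ if $N\beta_{N,[Nx]}/A_N\to H(x)$ locally uniformly on $(0,1)$.

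Lemma 1 below shows that $F$ is entire. We put
$$F^\#(z)=e^z\,\overline{F(-\bar z)},\qquad H^\#(x)=\overline{H(1-x)},\qquad h_N=|\kappa_NA_N|^2 .$$
A profile is *self-reciprocal* if it is proportional to its image under $\#$. Finally, let
$$B_a(x)=x^{a-1}(1-x)^{\bar a},\qquad M_a(z)=\sum_{j\ge0}\frac{(a)_j}{(2\Re a+1)_j}\frac{z^j}{j!},\qquad G_{s,\sigma}(z)=e^{sz+\sigma z^2/2}.$$
For $\Re a>0$, the function $M_a$ is a multiple of $\int_0^1B_a(x)e^{zx}dx$.

### 2.2 Statement of the results

#### 2.2.1 Orthogonal polynomials

**Theorem 1.** *Up to a constant factor, the moment profiles of probability measures with infinite support on the circle are exactly:*

- *(a) $M_a(z)$, with $\Re a>-\frac12$;*
- *(b) $zM_a(z)$, with $\Re a\ge\frac12$;*
- *(c) $G_{s,\sigma}(z)$, with $\Re s=\frac12$ and $\sigma\ge0$;*
- *(d) $zG_{s,\sigma}(z)$, with $\Re s=\frac12$ and $\sigma\ge0$.*

*The sequence $|\kappa_NA_N|$ is regularly varying of index $\Re a$ in case (a), and of index $\Re a-1$ in case (b).*

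**Remark 1.** Multiplying $F$ by $z$ amounts, up to sign, to differentiating the shape. Gaussian moments can arise from coefficients placed on $[0,1]$ because these coefficients need not be positive.

Let $s_N=(\Phi_N^*)'(1)/\Phi_N^*(1)$ be the centre of mass of the coefficients. One always has $\Re s_N<N/2$ for $N\ge1$.

**Theorem 2.** *The measure $\mu$ has a moment profile of type (a) if and only if $s_N/N$ has a limit $s$ with $\Re s<\frac12$. In that case $a=s/(1-2\Re s)$, and one may take $A_N=\Phi_N^*(1)$.*

**Theorem 3.** *Let $H$ be a core profile. Assume either that $H$ is not self-reciprocal, or that for some $C$*
$$C^{-1}h_N\le h_n\le Ch_N\qquad(N\le n\le2N).\tag{D}$$
*Then $H$ is a constant multiple of one of*
$$B_a\ \ (\Re a>-\tfrac12),\qquad B_a'\ \ (\Re a\ge\tfrac12),\qquad x^{p-1}\ \ (\Re p\le0).$$
*Each of these functions is the core profile of some measure, with a normalisation satisfying (D).*

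**Remark 2.** Condition (D) holds when $|\kappa_NA_N|$ is regularly varying, as it is in [RS]. The only self-reciprocal shape in the list is the constant $B_1'$. We do not know whether other self-reciprocal core profiles occur when (D) fails.

#### 2.2.2 Unitary random matrices

Take $\theta_j\in(-\pi,\pi]$ in (1), and put $\Xi_N=\sum_j\delta_{N\theta_j}$. Let $\mathsf{HP}_a$ be the Hua–Pickrell process (see [BO]), in the following coordinates. It is the determinantal process on $\mathbb R$ with kernel
$$\sqrt{\varrho_a(u)\varrho_a(v)}\;\frac{M_a(iu)\overline{M_a(iv)}-M_a^\#(iu)\overline{M_a^\#(iv)}}{2\pi i(v-u)},\qquad\varrho_a(u)=\frac{|\Gamma(a+1)|^2}{\Gamma(2\Re a+1)^2}|u|^{2\Re a}e^{\pi\Im a\operatorname{sgn}u}.$$

**Theorem 4.** *Suppose that $\mu$ has a moment profile. Then $\Xi_N$ converges in law for the vague topology. The limit is $\mathsf{HP}_a$ in case (a), $\delta_0+\mathsf{HP}_a$ in case (b), the empty configuration in case (c), and $\delta_0$ in case (d).*

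Thus the factor $z$ in (b) and (d) corresponds to exactly one eigenvalue at distance $o(1/N)$ from 1.

## 3. Proofs of the results

The existence statements of Theorems 1 and 3 are proved in the appendix. The letters $C,c$ denote constants which may change from line to line.

### 3.1 Two lemmas

**Lemma 1.** *If $F$ is a moment profile, then $F_N(z)=\Phi_N^*(e^{z/N})/A_N$ converges to $F$ locally uniformly on $\mathbb C$, and $|F(z)|\le Ce^{C|z|^2}$. For $\Re z<0$ we have $F\ne0$, $|F^\#|\le|F|$ and $\Re(F'/F)\le\frac12$.*

*Proof.* We use the classical argument of Szász [Sz]. The polynomial
$$q_N(z)=A_N^{-1}\Big(1-\frac z{2N}\Big)^N\Phi_N^*\Big(\frac{2N+z}{2N-z}\Big)$$
has no zero in $\Re z\le0$, and its Taylor coefficients converge to those of $e^{-z/2}F$. Let $m$ be the order of $F$ at 0. By the Gauss–Lucas theorem, $q_N^{(m)}(z)=q_N^{(m)}(0)\prod(1-\xi_jz)$ with $\Re\xi_j>0$.

The sums $\sum\xi_j$ and $\sum\xi_j^2$ converge as $N\to\infty$. Hence
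$$\sum|\xi_j|^2=2\sum(\Re\xi_j)^2-\Re\sum\xi_j^2\le2\Big|\sum\xi_j\Big|^2+\Big|\sum\xi_j^2\Big|$$
is bounded. Since $|1-u|\le e^{-\Re u+|u|^2/2}$, both $q_N^{(m)}$ and $q_N$ are bounded by $Ce^{C|z|^2}$. Montel's theorem gives the convergence of $q_N$, and so of $F_N$.

The absence of zeros follows from Hurwitz's theorem. The two inequalities hold for $F_N$, since $F_N^\#(z)=\Phi_N(e^{z/N})/\bar A_N$ and $\Re\frac w{w-\zeta}<\frac12$ for $|w|<|\zeta|$. ∎

For a function $g$, put $g_t(x)=g(tx)$, $\nabla g(x)=N(g(x+1/N)-g(x))$, and
$$X_n(g)=\sum_{k=0}^ng(k/n)\binom{\beta_{n,k}/A_n}{\overline{\beta_{n,n-k}/A_n}}\in\mathbb C^2 .$$
Let $D_n=\operatorname{diag}(A_n,\bar A_n)$, $\Pi=\operatorname{diag}(0,1)$ and $Q_{N,n}=D_N^{-1}R_N^{-1}\cdots R_{n-1}^{-1}D_n$. Then $\det Q_{N,n}=h_n/h_N$. Apply the linear form $w^k\mapsto g(k/N)$ to (2) and sum. This gives the exact identity
$$Q_{N,n}X_n(g_{n/N})=X_N(g)+\frac1N\sum_{j=N}^{n-1}Q_{N,j}\,\Pi\,X_j\big((\nabla g)_{j/N}\big).\tag{5}$$

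For a moment profile, the *test functions* are the multiples of $e^{zx}$, and we set $X(e^{zx})=(F(z),F^\#(z))^T$ and $X(xe^{zx})=\partial_zX(e^{zx})$. For a core profile they are the elements of $C_c^\infty(0,1)$, and $X(g)=\int(H,H^\#)^Tg$. In both cases, uniformly for $t=n/N\in[1,2]$,
$$X_n(g_t)=X(g_t)+o(1),\qquad X_n((\nabla g)_t)=X((g')_t)+o(1).$$

**Lemma 2.** *If the profile is not self-reciprocal, there is a matrix $\Lambda=\begin{pmatrix}p&q\\\bar q&\bar p\end{pmatrix}$ such that, for every test function $g$,*
$$\Lambda X(g)+X(xg')=\Pi X(g').\tag{6}$$
*Moreover $Q_{N,n}=(n/N)^\Lambda+o(1)$ uniformly for $N\le n\le2N$. In particular $(h_N)$ is regularly varying of index $2\Re p$, and (D) holds.*

*Proof.* By hypothesis the vectors $X(g)$ span $\mathbb C^2$. Choose $g^1,g^2$ and $\delta>0$ so that $X(g_t^1)$ and $X(g^2_t)$ are independent for $t\in[1,1+\delta]$.

Written for these two functions, (5) is a discrete linear Volterra equation for the matrix $Q_{N,n}$, with uniformly convergent coefficients. By Gronwall's lemma, $Q_{N,n}=Q(n/N)+o(1)$ on this interval, where $Q$ is the $C^1$ solution of the limit equation. We may now pass to the limit in (5) for every test function:
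$$Q(t)X(g_t)=X(g)+\int_1^tQ(u)\,\Pi\,X((g')_u)\,du .$$
Differentiating at $t=1$ gives (6) with $\Lambda=Q'(1)$. This matrix has the stated form because all $R_n$ and $D_n$ do.

Finally, the identity $Q_{N,n'}=Q_{N,n}Q_{n,n'}$ gives $Q(tt')=Q(t)Q(t')$, so $Q(t)=t^\Lambda$. The same identity extends the convergence to $[1,2]$. ∎

### 3.2 Proof of Theorem 1

Let $m$ be the order of $F$ at 0. Put $\mathcal K_N(z,z')=K_N(e^{z/N},e^{z'/N})$ and $S_N=\mathcal K_N(-1,-1)\ge1$. By (3) and Lemma 1,
$$\frac{\mathcal K_N(z,z')}{Nh_N}\longrightarrow\mathcal L(z,z')=\frac{F(z)\overline{F(z')}-F^\#(z)\overline{F^\#(z')}}{-z-\bar z'}.\tag{7}$$
By the maximum principle, the convergence is locally uniform on all of $\mathbb C^2$.

**The case where $F$ is not self-reciprocal.** Normalise $F=z^m\sum f_jz^j$ and $F^\#=(-z)^m\sum f_j^\#z^j$, with $f_0=f_0^\#=1$. Equation (6) reads
$$zF'=-pF-qF^\#,\qquad z(F^\#)'=(z-\bar p)F^\#-\bar qF.\tag{8}$$
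Put $a=p+m$ and $d_j=f_j^\#-f_j$. The lowest order terms give $(-1)^mq=-a$. For $j\ge1$ we then obtain
$$jf_j=a\,d_j,\qquad(j+2\Re a)\,d_j=f_{j-1}^\#.$$
The inequality $|F^\#|\le|F|$ on the negative axis gives $\Re d_1\ge0$. Since $(1+2\Re a)d_1=1$, we have $\Re a>-\frac12$. The recursion now yields
$$f_j^\#=\frac{(a+1)_j}{(2\Re a+1)_j\,j!},\qquad f_j=\frac{(a)_j}{(2\Re a+1)_j\,j!}.$$
Thus $F=z^mM_a$.

The function $\Theta=F^\#/F$ is not constant, so $|\Theta|<1$ on $\Re z<0$. Hence $\mathcal L(-1,-1)>0$, and $S_N\sim\mathcal L(-1,-1)Nh_N$ is regularly varying of index $1+2\Re p$. This index is nonnegative because $S_N\ge1$. Therefore
$$\Re a\ge m-\tfrac12.\tag{9}$$

**The case where $F$ is self-reciprocal.** We may assume $F^\#=F$, and then $\mathcal L=0$. Fix a small $\delta>0$, and put $N'=[(1-\delta)N]$ and $\Sigma=\sum_{N'\le n<N}h_n$.

Let $w=e^{z/N}$ with $z$ bounded. By (7), $K_{N'}(w,w)\le K_n(w,w)=o(Nh_n)$ for $N'\le n<N$. Averaging over $n$ gives $K_{N'}(w,w)=o(\Sigma)$. For the same $n$ we have $\varphi_n(w)=\kappa_n\bar A_n(F(z)+O(\delta)+o(1))$. Hence
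$$\mathcal K_N(z,z')=\Sigma\cdot\big(F(z)\overline{F(z')}+O(\delta)+o(1)\big).$$
As $\delta$ is arbitrary, $\mathcal K_N/S_N\to F(z)\overline{F(z')}/|F(-1)|^2$. Also $S_n\le K_{N'}(e^{-1/n},e^{-1/n})=o(S_N)$ for $N/3\le n\le N'$. So in this case
$$S_N=o(S_{[tN]})\qquad(1<t\le2).\tag{10}$$

**Zeros on the imaginary axis.** In both cases $\mathcal K_N/S_N$ has a locally uniform limit $\mathcal K$, and the following properties hold.

- The quotient $\mathcal K(z,-1)/F(z)$ is holomorphic and has no zero on $\Re z\le0$.
- Locally on $\mathbb R$, we have $\mathcal K(iu,iu)=O(|F(iu)|^2)$.
- For each $t\in(1,2]$, we have $S_{[tN]}\ge S_N/2$ for large $N$.

In the first case, the first two properties use that $\Theta$ is holomorphic and unimodular on $i\mathbb R$.

Let $\nu_N$ be the image of $S_N\mu$ under $e^{i\theta}\mapsto N\theta$, so that
$$\nu_N(I)=\frac{S_N}{S_n}\,\nu_n\Big(\frac nNI\Big).\tag{11}$$
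The polynomial $Z_N=K_N(\cdot,e^{-1/N})/S_N$ satisfies $S_N\|Z_N\|^2=1$ and $Z_N(e^{z/N})\to\mathcal K(z,-1)$. Hence $\nu_N$ is bounded near every $u$ with $F(iu)\ne0$.

If $u\neq0$ and $F(iu)=0$, choose $t\in(1,2]$ with $F(itu)\ne0$ and use (11) with $n=[tN]$. We conclude that $\nu_N$ is bounded on compact subsets of $\mathbb R\setminus\{0\}$. With $n=2^jN$, (11) gives $\nu_N(2^{-j-1}\le|u|\le2^{-j})\le C2^j$. Therefore
$$\int_{|u|\le\varepsilon}u^2\,d\nu_N\le C\varepsilon\qquad(0<\varepsilon\le1).\tag{12}$$

Suppose now that $F(iu_0)=0$. If polynomials $\tilde Z_N$ of degree $<N$ satisfy $\tilde Z_N(e^{z/N})\to\mathcal K(z,-1)/(z-iu_0)$, then
$$S_N\|\tilde Z_N\|^2\to\infty.\tag{13}$$
Indeed $|\tilde Z_N(w)|^2\le\|\tilde Z_N\|^2K_N(w,w)$. A bounded subsequence in (13) would thus give $|F(iu)|/|u-u_0|=O(|F(iu)|)$ near $u_0$, which is false.

By Hurwitz's theorem, $Z_N$ has a zero $w_N=e^{(iu_0+o(1))/N}$. Take
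$$\tilde Z_N=\frac{Z_N}{N(w-w_N)}.\tag{14}$$
At $w=e^{iu/N}$, this polynomial is bounded for $|u-u_0|\le\varepsilon$, and is at most $C_\varepsilon|Z_N|$ in modulus elsewhere. If $u_0\ne0$, then $S_N\|\tilde Z_N\|^2$ is bounded, contradicting (13).

If $u_0=0$ and $m\ge2$, then $Z_N$ has two such zeros $w_N,w_N'$, counted with multiplicity. Take instead
$$\tilde Z_N=\frac{(w-1)Z_N}{N(w-w_N)(w-w_N')}.$$
It vanishes at $w=1$, so it is $O(|u|)$ for $|u|\le1$. It is $O(|Z_N|)$ elsewhere. By (12), this contradicts (13) again.

Thus $F$ has no zero on $i\mathbb R$, except possibly a simple zero at 0.

**Conclusion.** If $F$ is not self-reciprocal, then $m\le1$ and (9) give (a) or (b). Lemma 2 gives the index of $|\kappa_NA_N|$.

If $F$ is self-reciprocal, its zeros are symmetric about $i\mathbb R$, and none lies to the left. So it has none outside 0. By Hadamard's theorem, $F=cz^me^{sz+\sigma z^2/2}$ with $m\le1$. Self-reciprocity gives $\Re s=\frac12$ and $\sigma\in\mathbb R$. Letting $z\to-\infty$ in $\Re(F'/F)\le\frac12$ gives $\sigma\ge0$. ∎

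### 3.3 Proof of Theorem 2

Necessity follows from $M_a'(0)=a/(2\Re a+1)$. For sufficiency, put
$$P_n=\frac{\Phi_n^*}{\Phi_n^*(1)},\qquad L_n=\frac{K_{n+1}(\cdot,1)}{K_{n+1}(1,1)},\qquad\eta_n=\frac{|\varphi_n(1)|^2}{K_{n+1}(1,1)}.$$
Formula (3) gives $(1-w)L_n=\eta_n\big(P_n-w\Phi_n/\Phi_n(1)\big)$. By (2), $P_{n+1}-P_n$ is a combination of $\Phi_n^*$ and $w\Phi_n$ which vanishes at 1, so it is a multiple of this polynomial. Differentiating at 1, and using (3) once more, we get
$$P_{n+1}=P_n+(s_{n+1}-s_n)(w-1)L_n,\quad L_n=(1-\eta_n)wL_{n-1}+\eta_nP_n,\quad\frac1{\eta_n}=n+1-2\Re s_n.\tag{15}$$
By hypothesis $n\eta_n\to b:=2\Re a+1>0$, and $a=bs$.

Let $P_{n,j}$ and $L_{n,j}$ be the Taylor coefficients at $w=1$. We prove by induction that
$$L_{n,j}=(c_j+o(1))n^j,\qquad L_{n,j}-L_{n-1,j}=O(n^{j-1}),\qquad c_j=\frac{(a+1)_j}{(b+1)_j\,j!}.$$
This is clear for $j=0$. Assume it for $j-1$. Since $s_l=sl+o(l)$, summation by parts gives
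$$P_{n,j}=\sum_{l<n}(s_{l+1}-s_l)L_{l,j-1}=\Big(\frac{sc_{j-1}}j+o(1)\Big)n^j .$$
The second relation in (15) becomes
$$L_{n,j}=(1-\eta_n)L_{n-1,j}+\big(c_{j-1}(1+a/j)+o(1)\big)n^{j-1}.$$
So $y_n=L_{n,j}/n^j-c_j$ satisfies $y_n=\big(1-\frac{j+b+o(1)}n\big)y_{n-1}+o(1/n)$, and tends to 0. The bound on the increments follows, which completes the induction.

Finally, $P_{n,j}/n^j\to sc_{j-1}/j=(a)_j/((b)_j\,j!)$. ∎

### 3.4 Proof of Theorem 3

By Lemma 2, condition (D) holds under either hypothesis. It implies $h_N\le CN^C$, and $h_l\le C(N/l)^Ch_N$ for $1\le l\le2N$.

#### 3.4.1 The core controls the edges

Let $\omega(x)=x(1-x)$ and $W_n=\kappa_n\sum_k|\beta_{n,k}|\,(\omega(k/n)+1/n)^r$.

**Lemma 3.** *If the integer $r\ge1$ is large enough, then $\sum_{N\le n\le2N}W_n^2\le CNh_N$.*

*Proof.* Let $\mathcal G(i,j)$ be the squared norm of the linear form "constant coefficient" on $\operatorname{span}(w^{-i},\dots,w^j)\subset L^2(\mu)$. Put $\mathcal G(-1,\cdot)=0$. Complex conjugation gives $\mathcal G(i,j)=\mathcal G(j,i)$.

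Passing from $i-1$ to $i$ adds the orthonormal vector $w^{-i}\varphi_{i+j}^*$. This gives a form of Trench's recursion for inverse Toeplitz matrices:
$$\mathcal G(i,j)-\mathcal G(i-1,j)=v_{i,j}:=|\kappa_{i+j}\beta_{i+j,i}|^2 .$$
So $\mathcal G$ is nondecreasing in each variable. Its diagonal increments involve only middle coefficients: for $l\ge1$,
$$\mathcal G(l,l)-\mathcal G(l-1,l-1)=v_{l,l}+v_{l,l-1}\le Ch_l/l^2 .$$
Summing first over $i$, we obtain for $0\le l\le2N$
$$\sum_{l\le i,j\le2N}v_{i,j}\le(2N+1)\big(\mathcal G(2N,2N)-\mathcal G(l-1,l-1)\big)\le Ch_N\Big(\frac N{l+1}\Big)^{C_0}.$$
Take $2r>C_0$, and group the pairs $(i,j)=(k,n-k)$ by the dyadic size of $\min(i,j)+1$. This gives
$$\sum_{n=N}^{2N}\sum_kv_{k,n-k}\,(\omega(k/n)+1/n)^{2r}\le Ch_N .$$
The Cauchy–Schwarz inequality in $k$ finishes the proof. ∎

For $C_1$ large, the set $\mathcal N=\{n:W_n^2\le C_1h_n\}$ contains at least half of the integers of every block $[N,2N)$. Fatou's lemma along $\mathcal N$ gives $\int|H|\omega^r<\infty$.

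Let $g$ be continuous and $O(\omega^{r+1})$. For $n\in\mathcal N$, the indices with $\omega(k/n)\le\varepsilon$ contribute $O(\varepsilon)$ to $X_n(g)$. Hence
$$X_n(g)\to X(g)=\int_0^1(H,H^\#)^Tg\qquad(n\in\mathcal N).\tag{16}$$

#### 3.4.2 The case where $H$ is not self-reciprocal

Let $\mathcal V_J$, for $J\ge1$, be the space of linear maps from the polynomials of degree $\le J$ to $\mathbb C^2$. Define
$$(\mathcal AY)(g)=\Lambda Y(g)+Y(xg')-\Pi Y(g').$$
This operator is block triangular. Its eigenvalues are $\lambda+j$, with $\lambda\in\operatorname{spec}\Lambda$ and $0\le j\le J$.

Since $Q_{N,n}$ is now known, (5) is a linear Volterra equation for $X_n\in\mathcal V_J$. Its limit is equivalent to $t\dot Y=-\mathcal AY$. Gronwall's lemma gives
$$X_n=(n/N)^{-\mathcal A}X_N+o(|X_N|)\quad\text{in }\mathcal V_J,\qquad N\le n\le2N.\tag{17}$$

**Suppose $q=0$.** Then (6) gives $(xH)'=pH$, so $H=cx^{p-1}$. If $\Re p>0$, all eigenvalues of $\mathcal A$ have positive real part, and (17) gives $X_n\to0$ in every $\mathcal V_J$. By (16) and Weierstrass's theorem this forces $H=0$. Hence $\Re p\le0$.

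**Suppose $q\ne0$.** We show that $\mu$ has a moment profile with the same constants $A_N$.

Choose $\tau\in(\Re p+\frac12,\Re p+1)$ different from all the numbers $\Re\lambda+j$. Write $\mathcal V_J=\mathcal E_J\oplus\mathcal S_J$, where the two spectral subspaces correspond to real parts $<\tau$ and $>\tau$. For large $J$, restriction is an isomorphism $\mathcal E_{J+1}\to\mathcal E_J$. So these spaces define one finite-dimensional $\mathcal A$-invariant space $\mathcal E$ of maps on all polynomials.

*Claim 1. The $\mathcal S_J$-component of $X_n$ is $o(|X_n|)$.*

First, (15) gives the lower bound
$$1\le K_n(1,1)=|\varphi_n(1)|^2(n-2\Re s_n)\le Cnh_n|X_n|^2,$$
so that $|X_n|\ge n^{-\Re p-1/2-o(1)}$.

We now use the Poincaré–Perron argument. Let $e_l,e_l'$ be the norms of the two components of $X_{2^l}$. For suitable norms, (17) gives numbers $\theta_2<2^{-\tau}<\theta_1$ with
$$e_{l+1}\ge\theta_1e_l-o(e_l+e_l'),\qquad e_{l+1}'\le\theta_2e_l'+o(e_l+e_l').$$
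If $e_l'>e_l$ for all large $l$, then $|X_{2^l}|=O(2^{-l\tau})$, contrary to the lower bound. So $e_l'\le e_l$ for arbitrarily large $l$. This inequality then persists, and $e_l'/e_l\to0$. By (17), the conclusion extends to all $n$.

*Claim 2. An element of $\mathcal E$ which vanishes on all multiples of some power of $\omega$ is zero.*

Such elements form an $\mathcal A$-invariant subspace. If it is nonzero, it contains an eigenvector $Y$, with eigenvalue $\lambda$ and $\Re\lambda<\Re p+1$. This $Y$ is a combination of derivatives at 0 and 1. So $Y(e^{zx})=V_0(z)+e^zV_1(z)$ with polynomial vectors $V_0,V_1$. Each of the two terms solves $zV'+\Lambda V-z\Pi V=\lambda V$.

Suppose $V_0=(u_1,u_2)^T\neq0$. The equations are
$$zu_1'+(p-\lambda)u_1+qu_2=0,\qquad zu_2'+(\bar p-\lambda)u_2+\bar qu_1=zu_2 .$$
Since $q\ne0$, the second gives $u_2\ne0$ and $\deg u_1=\deg u_2+1\ge1$. The first then gives $\lambda=p+\deg u_1$, a contradiction. The same argument, with the components exchanged, gives $V_1=0$. This proves the claim.

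By Claim 2, for large $J$ an element of $\mathcal E_J$ is determined by its values on the multiples of $\omega^{r+1}$. Claim 1 and (16) then show that $X_n$ converges along $\mathcal N$, in every $\mathcal V_J$, to some $Y\in\mathcal E$. This $Y$ agrees with $X$ on those multiples.

A cut-off argument extends (6) to the multiples of $\omega^{r+2}$. So $\mathcal AY$ vanishes on them, and $\mathcal AY=0$ by Claim 2. Since $\mathcal N$ meets every dyadic block, (17) gives $X_n\to Y$ along the full sequence.

Thus $\mu$ has a moment profile $F$, and $F$ satisfies (8). A self-reciprocal solution of (8) would be a monomial, and no monomial is self-reciprocal. By Theorem 1, $F$ is of type (a) or (b).

By the beta integral, there is a constant $c$ such that for all polynomials $g$ divisible by $\omega^{r+1}$,
$$\int Hg=c\int B_ag\quad\text{in case (a)},\qquad\int Hg=c\int B_ag'=-c\int B_a'g\quad\text{in case (b)}.$$
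Weierstrass's theorem identifies $H$.

#### 3.4.3 The case where $H$ is self-reciprocal

We may assume $H^\#=H$. We prove that $H$ is constant.

**Step 1.** *For infinitely many $N$ there is a point $w=e^{-y_N/N}$, with $1\le y_N\le4$, such that*
$$K_{2N}(w,w)\le CK_N(w,w).\tag{18}$$

Put $e_n^2=\int_1^2|\varphi_n(e^{-y/n})|^2dy$ and $E_N=\sum_{N\le n<2N}e_n^2$. Consider the functions $g_\chi(x)=\int_1^2\chi(y)e^{-yx}dy$, with $\chi$ continuous. The second component of $\sqrt{h_n}\,X_n(g_\chi)$ is $O_\chi(e_n)$.

The $g_\chi$ are dense in $C^{r+1}[0,1]$, because a distribution on $[0,1]$ whose Laplace transform vanishes on $[1,2]$ is zero. This has two consequences.

First, a finite-dimensional space of these functions realises all jets of order $r$ at 0 and 1. So $e^{-yx}=g_\chi(x)+O(\omega^r)$, with $\chi$ bounded uniformly for $0\le y\le8$. Hence
$$|\varphi_n(e^{-y/n})|\le C(e_n+W_n)\qquad(0\le y\le8).$$

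Second, some $g_\chi$ is $O(\omega^{r+1})$ and has $\int Hg_\chi\ne0$. By (16), $e_n^2\ge ch_n$ for large $n\in\mathcal N$. Hence $E_N\ge cNh_N$.

Lemma 3 also gives $E_N\le CN^C$. So $E_{2N}\le CE_N$ for infinitely many $N$. For these $N$ and all $y\in[\frac12,2]$,
$$\sum_{2N\le n<4N}|\varphi_n(e^{-y/N})|^2\le C(E_{2N}+Nh_N)\le CE_N .$$
On the other hand, $E_N\le2\int_{1/2}^2K_{2N}(e^{-y/N},e^{-y/N})\,dy$. Choose $y$ maximising the integrand, and rename $2N$ as $N$. This proves (18).

**Step 2.** Pass to a subsequence along which $y_N\to y$. Put $c_N=(h_NK_N(w,w)/N)^{1/2}$, and for $N\le n<2N$ let
$$\xi_n=\kappa_nA_n\overline{\varphi_n^*(w)}/c_N,\qquad\zeta_n=\kappa_n\bar A_n\overline{\varphi_n(w)}/c_N .$$
By (3), (18) and (D), we have $0<c\le|\xi_n|^2-|\zeta_n|^2\le C$. Also $\xi_n$ and $\zeta_n$, viewed as functions of $t=n/N$, are bounded in $L^2[1,2]$.

For $g\in C_c^\infty(0,1)$, put $\Omega_n(g)=(\xi_n,-\zeta_n)X_n(g_t)$ and $\langle g\rangle_t=\int Hg_t$. The matrix $(\kappa_{n+1}/\kappa_n)R_n$ preserves the Hermitian form $\operatorname{diag}(1,-1)$. Using this in (2), we find
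$$N\big(\Omega_{n+1}(g)-\Omega_n(g)\big)=\zeta_n\big(\langle yg-g'\rangle_t+o(1)\big).$$
Since $H^\#=H$, we also have
$$\Omega_n(g)=(\xi_n-\zeta_n)\langle g\rangle_t+o(|\xi_n|+|\zeta_n|).$$
So $\Omega_n(g)$ and its difference quotient are bounded in $L^2$. Hence $\Omega_n(g)$ is precompact for uniform convergence, with absolutely continuous limits.

Apply this to one $g$ with $\langle g\rangle_t\ne0$ on an interval $I=[1,1+\delta]$. Along a subsequence, $\xi_n-\zeta_n$ converges strongly in $L^2(I)$ to an absolutely continuous function $\vartheta$, and $\zeta_n$ converges weakly to some $\zeta$. For almost every $t\in I$, and for all $g$ by separability,
$$|\vartheta|^2+2\Re(\bar\vartheta\zeta)\ge c,\qquad\frac d{dt}\big(\vartheta\langle g\rangle_t\big)=\zeta\,\langle yg-g'\rangle_t .$$

Fix such a $t$. The inequality shows that $\vartheta(t)\ne0$, and that $x_0=-\zeta(t)/\vartheta(t)$ satisfies $\Re x_0<\frac12$. The equation says that, for some constant $\lambda$,
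$$(x-x_0)H'=\lambda H$$
in the sense of distributions on $(0,1/t)$. Since $H^\#=H$, we also have $(x-1+\bar x_0)H'=\bar\lambda H$ on $(1-1/t,1)$.

Subtracting gives $(1-2\Re x_0)H'=(\lambda-\bar\lambda)H$ on $(1-1/t,1/t)$. So $H$ is a multiple of an exponential there, and the first equation forces $H'=0$. Letting $t\to1$ shows that $H$ is constant. ∎

### 3.5 Proof of Theorem 4

We keep the notation of Section 3.2. The process $\Xi_N$ is determinantal, with kernel $\mathcal K_N(iu,iv)/S_N$ relative to $\nu_N$. This kernel converges locally uniformly.

**Away from the origin.** In cases (c) and (d), (10) and (11) give $\nu_N\to0$ on compact subsets of $\mathbb R\setminus\{0\}$. So the limit has no points there.

In cases (a) and (b), formulas (3) and (4) give the Weyl disc estimate
$$|\mathcal C(w)-\mathcal C_n(w)|\le\frac{4|w|^{n+1}}{(1-|w|^2)K_{n+1}(w,w)}.$$
Take $n=tN$ with $t\ge1$ an integer, and put $\Delta(z)=\frac{S_N}N(\mathcal C-\mathcal C_n)(e^{z/N})$. Let $g\in C_c^\infty(\mathbb R\setminus\{0\})$ be real.

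For $z=-y+iu$ with $0\le y\le1$ and $u\in\operatorname{supp}g$, we have $\mathcal K(z,z)\ge|\mathcal K(z,-1)|^2>0$. Hence $|\Delta(z)|\le Ce^{-ty}/y$ there, for $y>0$ and large $N$. By the Cauchy–Riemann equations and integration by parts, the same bound holds for $I(y)=\int g(u)\Delta(-y+iu)\,du$ and its first two derivatives. Taylor's formula gives
$$2\pi\Big|S_N\int g(N\theta)\,d(\mu-\mu_n)\Big|=|\Re I(0+)|\le|I(1)|+|I'(1)|+\int_0^1y|I''(y)|\,dy\le\frac Ct .$$

Next, by Lemmas 1 and 2,
$$S_N\int g(N\theta)\,d\mu_n\longrightarrow\frac{\mathcal L(-1,-1)}{2\pi}\int\frac{g(u)\,du}{|u|^{2m}\,t^{2\Re a}\,|M_a(itu)|^2}.$$
Kummer's asymptotic formula $M_a(z)\sim\frac{\Gamma(2\Re a+1)}{\Gamma(\bar a+1)}(-z)^{-a}$ holds as $z\to\pm i\infty$. Letting $t\to\infty$, we obtain
$$\nu_N\longrightarrow\frac{\mathcal L(-1,-1)}{2\pi}\,|u|^{-2m}\varrho_a(u)\,du\qquad\text{vaguely on }\mathbb R\setminus\{0\}.$$
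Here $\mathcal K=\mathcal L/\mathcal L(-1,-1)$ contains the factor $(uv)^m$, which cancels the factors $|u|^{-2m}$ in the correlation measures. These measures therefore converge to those of $\mathsf{HP}_a$. On compact sets, Hadamard's inequality bounds the $k$-th one by $C^k$. So $\Xi_N\to\mathsf{HP}_a$ on $\mathbb R\setminus\{0\}$.

**Near the origin.** It remains to show that $\limsup_N\mathbb P(\Xi_N[-\varepsilon,\varepsilon]\ne m)\to0$ as $\varepsilon\to0$.

If $m=0$, then $\nu_N[-1,1]$ is bounded. By (11), $\limsup_N\nu_N[-\varepsilon,\varepsilon]$ is $O(\varepsilon^{1+2\Re a})$ in case (a), and is zero in case (c). This suffices.

Let $m=1$. The number $\Xi_N[-\varepsilon,\varepsilon]$ has the law of a sum of independent Bernoulli variables [HKPV]. Their parameters $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the form $\int_{|N\theta|\le\varepsilon}|f|^2d\mu$ on the polynomials of degree $<N$ in $L^2(\mu)$.

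Test this form on (14) with $u_0=0$. The part of $S_N\|\tilde Z_N\|^2$ outside the arc is bounded, so (13) gives $\lambda_1\to1$.

If $f(1)=0$, the Schwarz lemma gives $|f(e^{iu/N})|^2\le Cu^2S_N\|f\|^2$ for $|u|\le1$. By (12), the trace of the form on the hyperplane $f(1)=0$ is at most $C\varepsilon$. By interlacing, $\sum_{j\ge2}\lambda_j\le C\varepsilon$. ∎

## 4. Appendix, construction of the examples

In Sections 4.1, 4.2 and 4.4 we have $\sum|\gamma_n|^2<\infty$, so $\kappa_n$ converges. The normalisations found there are regularly varying in modulus, so (D) holds.

### 4.1 Beta shapes

These examples are classical; see [SR]. Let $\Re a>-\frac12$, and let $\mu^{(a)}$ have density proportional to $|(1-w)^a|^2$. Then
$$c_j=\int\bar w^jd\mu^{(a)}=\frac{(-a)_j}{(\bar a+1)_j},\qquad\beta_{n,k}=\binom nk\frac{(a)_k(\bar a+1)_{n-k}}{(\bar a+1)_n}.$$
The Chu–Vandermonde identity gives $s_n=na/(2\Re a+1)$, so the moment profile is $M_a$.

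For $a\ne0$, Stirling's formula and the explicit ratio $\beta_{n,k}/\beta_{n,k-1}$ give, for $k/n$ in compact subsets of $(0,1)$,
$$\Gamma(a)\beta_{n,k}=n^{a-1}\big(B_a(k/n)+o(1)\big),\qquad\Gamma(a)(\beta_{n,k}-\beta_{n,k-1})=n^{a-2}\big(B_a'(k/n)+o(1)\big).\tag{19}$$
So $B_a$ is a core profile. The shape $B_0=x^{-1}$ is covered in Section 4.4. For all $0\le k\le n$ we also have
$$|\beta_{n,k}|\le C(k+1)^{\Re a-1}\Big(\frac{n-k+1}n\Big)^{\Re a}.\tag{20}$$

### 4.2 Derivatives of beta shapes

Start from $\mu^{(a)}$ with $\Re a\ge\frac12$. The telescoping sum $\sum_{l\ge j}c_l=c_j(j+\bar a)/(2\Re a)$ gives $\mathcal C(1)=-i\Im a/\Re a$ and
$$\mathcal C(w)-\mathcal C(1)=\frac a{\Re a}(1-w)\sum_{i\ge0}\rho_iw^i,\qquad\rho_i=\frac{(1-a)_i}{(\bar a+1)_i}.$$
Choose $|\lambda|=1$ with $\frac{1+\lambda}{1-\lambda}=-\mathcal C(1)$. The measure with parameters $\lambda\gamma_n$ has reversed polynomials $\frac{1+\lambda}2\Phi_n^*+\frac{1-\lambda}2\Psi_n^*$. By (4), $\Psi_n^*=\mathcal C\Phi_n^*+O(w^{n+1})$. So, up to a fixed factor, the new coefficients are
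$$\tilde\beta_{n,k}=Y_{n,k}-Y_{n,k-1},\qquad Y_{n,k}=\sum_{0\le i\le k}\rho_i\beta_{n,k-i}\qquad(0\le k\le n).$$

Put $\ell_n=\sum_{i\le n}\rho_i$. If $\Re a>\frac12$, Gauss's sum gives $\ell_n\to\bar a/(2\Re a-1)\ne0$. If $\Re a=\frac12$, then $\rho_i=\bar a/(\bar a+i)$ and $\ell_n\sim\bar a\log n$. In both cases $\sum_{i\le n}|\rho_i|=O(|\ell_n|)$. For $\varepsilon n\le i\le n$ we have
$$\rho_i=o(|\ell_n|/n),\qquad\rho_{i+1}-\rho_i=o(|\ell_n|/n^2).$$

In $\tilde\beta_{n,k}$, apply (19) to the terms $i\le\varepsilon n$. Apply summation by parts and (20) to the others. Letting $\varepsilon\to0$ gives, locally uniformly,
$$\Gamma(a)\tilde\beta_{n,[nx]}=\ell_nn^{a-2}\big(B_a'(x)+o(1)\big).$$
So $B_a'$ is a core profile.

The same splitting shows that $\Gamma(a)Y_{n,[nx]}/(\ell_nn^{a-1})\to B_a$ in $L^1(0,1)$, and that $Y_{n,n}=o(|\ell_n|n^{\Re a-1})$. Summing by parts, we get for smooth $g$
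$$\frac{\Gamma(a)}{\ell_nn^{a-1}}\sum_k\tilde\beta_{n,k}\,g(k/n)\longrightarrow-\int_0^1B_ag' .$$
So $zM_a$ is a moment profile.

### 4.3 Gaussian shapes and their derivatives

Let $\gamma'=\gamma_n\Phi_n(1)/\Phi_n^*(1)$. Up to conjugation, this is the deformed Verblunsky coefficient of [BNR]. By (2),
$$s_{n+1}=s_n-\frac{\gamma'}{1-\gamma'}(n+1-2\Re s_n).$$
As $\gamma'$ ranges over the disc, $s_{n+1}$ ranges over the half-plane $\Re s_{n+1}<(n+1)/2$. Given $\Re s=\frac12$ and $\sigma\ge0$, we may therefore prescribe
$$s_n=sn-\frac1{2n}+i(-1)^n\sqrt{\sigma n/2}\qquad(n\ge1).$$
Then $1-\eta_n=1/(n+1)$ for $n\ge1$, and $K_n(1,1)=n!$.

Put $d_n=s_{n+1}-s_n$. Let $w=e^{z/N}$ with $z$ bounded, and let $y_n=L_n(w)/P_n(w)$. By (15), $y_0=1$ and
$$P_{n+1}=P_n\big(1+(w-1)d_ny_n\big),\qquad y_{n+1}-1=\frac1{n+2}\Big(\frac{wy_n}{1+(w-1)d_ny_n}-1\Big).$$
For $n\le N$ we have $(w-1)d_n=O(N^{-1/2})$. By induction, $P_n(w)\ne0$ and $y_n-1=O(N^{-1/2}/(n+1))$. Moreover
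$$\sum_{n<N}d_n=sN+o(N),\qquad\sum_{n<N}d_n^2=-\sigma N^2+o(N^2).$$
Expanding the logarithm of the product gives $P_N(e^{z/N})\to G_{s,\sigma}(z)$ locally uniformly. This is case (c).

Now pass to the measure $\frac12(\mu+\delta_1)$. Its monic orthogonal polynomial is $\Phi_N-\frac{\Phi_N(1)}{1+K_N(1,1)}K_N(\cdot,1)$, as one checks from the reproducing property. Its reverse, divided by $\Phi_N^*(1)$, equals
$$P_N-\frac{N!}{1+N!}\,wL_{N-1}=P_{N-1}\Big((w-1)(d_{N-1}-1)y_{N-1}+O(N^{-3/2})\Big).$$
Since $\Re d_n\to\frac12$, this is $\frac{d_{N-1}-1}N\big(zG_{s,\sigma}(z)+o(1)\big)$. This is case (d).

### 4.4 Pure powers

Let $\Re p\le0$ and $\gamma_n=(n+3)^{p-1}/\log^2(n+3)$. The moduli $|\gamma_n|$ are less than 1, decreasing and summable. By (2),
$$\sum_j\sup_n|\beta_{n,j}|\le\prod_n(1+|\gamma_n|)<\infty .$$
Each $\beta_{n,j}$ converges as $n\to\infty$. The sum of these limits is $c=\lim\Phi_n^*(1)$, and $|c|\ge\prod(1-|\gamma_n|)>0$. The recursion also gives, for $k\ge1$,
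$$\beta_{N,k}=-\sum_{j=0}^{N-k}\gamma_{k-1+j}\,\overline{\beta_{k-1+j,j}} .$$
By dominated convergence, $\beta_{N,k}\sim-\bar c\,\gamma_{k-1}$ when $k$ and $N-k$ tend to infinity. Hence $x^{p-1}$ is a core profile. ∎
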